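# An Exact Hessian Formula for the Generalization Gap of Fine-Tuned Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a pretrained network overfits during fine-tuning. Hessian-based measures track the generalization gap in experiments, but their guarantees are one-sided and have remainders that grow with the dimension. We show that the relation between the Hessian and the gap becomes exact once the training examples receive suitable random weights. The relevant measure is the infinitesimal jackknife, which can be estimated with one Hessian-vector product per training step. For every data distribution and every procedure that is Lipschitz in the example weights, we prove a finite-sample determinant identity. It gives exact formulas for the mean and variance of the measure's error, and a Hanson–Wright-type bound on all higher moments. For smooth deep networks fine-tuned on noisy labels, this yields estimates of the clean test loss at rate $n^{-1/2}$, in regimes where the gap itself stays of order one. An averaged version holds for every learning procedure, including the training of ReLU networks. A lower bound shows that some reweighting is necessary and that our trade-off between reweighting and accuracy is optimal.

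## 1 Introduction

A large network fine-tuned on a small or mislabeled dataset often performs much better on that dataset than on new data. Ju, Li and Zhang (2022) proposed to measure this gap with the loss Hessian. Let $v_l$ be the displacement of layer $l$ from its pretrained value, and let $H_l^+$ be the positive part of that layer's Hessian. With $n$ examples, their measure is

$$\sum_{l=1}^L\sqrt{\frac{\max_{(x,y)}v_l^\top H_l^+v_l}{n}}.\tag{1}$$

It has the right scale in their experiments. Their theorem gives an upper bound with this leading term and a remainder that depends on the dimensions and the input norm. The remainder cannot be dropped: in Section 3, (1) tends to zero while the gap tends to $\sin 1$. We therefore return to the question behind their work. Does some Hessian-based quantity, computed from the training set, provably *equal* the gap of a model that really overfits?

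We give a positive answer after one change to training. Draw independent standard exponential variables $\xi_1,\dots,\xi_n$ and give example $z_i$ the weight $\xi_i$. One can also use the weight $\min(\xi_i/h,1)$, which leaves all but about a fraction $h$ of the examples untouched. For the resulting model $W$, define

$$\mathcal H=-\frac1n\sum_{i=1}^n\frac{\partial\,\ell(W;z_i)}{\partial\xi_i}.\tag{2}$$

For gradient descent, $\mathcal H$ is an explicit function of the gradients and Hessians along the run. At a nondegenerate minimizer it is a Hessian distance.

Quantities like (2) are usually regarded as first-order approximations to cross-validation. Our main theorem shows that with these weights there is no Taylor error to control. The difference between $\mathcal H$ and the gap is, up to the effect of a single example on the test loss, the normalized trace of an explicit $n\times n$ matrix $\Gamma$. We prove that

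$$\mathbb E\det(I+\lambda\Gamma)=1\qquad\text{for every }\lambda\in\mathbb R.\tag{3}$$

The identity needs no convexity, no convergence, no model for the data, and no relation between $n$ and the number of parameters. Its coefficients determine the mean and variance of the error and control all higher moments.

We then apply it to fine-tuning with noisy labels and layer-wise distance constraints. We also treat ReLU networks and black-box procedures, two directions that Ju et al. left open. Table 1 lists the results.

| Setting | Error in estimating the gap | Result |
|---|---|---|
| Lipschitz procedure | exact mean and variance | Theorem 1 |
| Lipschitz procedure with sensitivity at most $K$ | $O\big((1+K)\sqrt{\log(1/\delta)/n}\big)$ | Theorem 2 |
| Smooth deep network, noisy labels | $O\big(\rho\,\Theta\sqrt{\log(1/\delta)/(nh)}\big)$ | Theorem 3 |
| Any procedure, after averaging | $O\big(\log(1/\delta)/\sqrt n\big)$ | Theorem 4 |
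| Lower bound for all local measures | $\Omega\big(1/\sqrt{1+nh}\big)$ | Theorem 7 |

*Table 1: Summary for bounded losses and failure probability $\delta$. The factors $\rho$ and $\Theta$ are defined in Section 2.3.*

### 1.1 Related work

Norm-based and PAC-Bayesian analyses give upper bounds on the gap (Bartlett et al., 2017; Dziugaite and Roy, 2017). So do the Hessian trace bound of Zhang, Li and Ju (2024), stability bounds (Hardt et al., 2016; Bousquet et al., 2020), and the fitted-Hessian bounds of Kharel et al. (2026). These results do not determine the value of a gap of constant size.

The measure (2) is classical. It comes from the infinitesimal jackknife (Jaeckel, 1972) and reduces to Takeuchi's (1976) criterion at a minimizer. Hara et al. (2019) compute such influences along a training run. Existing accuracy guarantees control a Taylor remainder (Giordano et al., 2019), or add a Newton correction for high-dimensional generalized linear models (Rahnama Rad and Maleki, 2020). Litman and Guo (2026) express the expected gap through leave-one-out displacements. For Bayesian posteriors, arXiv:2612.41807 writes the leave-one-out loss as an integral over one example's weight, of which the jackknife uses only an endpoint.

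The closest consistency results for gradient methods are those of Bellec and Tan (2024), Han and Xu (2024), and Han and Imaizumi (2025). The last covers deep networks of bounded width, with single-index labels and inputs that have independent sub-Gaussian coordinates. These methods leave training unchanged. We change the example weights and in exchange remove the data model.

Our closest mathematical antecedents are Stein's (1981) unbiased risk estimate and the second-order Stein formula of Bellec and Zhang (2021). Our variance formula has the same form as theirs. Those identities integrate by parts against the density of the data, whereas our data distribution is unknown and arbitrary. Identity (3) is analogous to the determinant formulas for anticipating changes of variables (Privault, 1996; Üstünel and Zakai, 2000). Exponential weights come from the Bayesian bootstrap (Rubin, 1981). Elementary symmetric polynomials were used for tail bounds by Schmidt et al. (1995).

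**Organization.** Section 2 states the main results and outlines their proofs. Section 3 gives an example and the lower bound. Section 4 discusses limitations and open questions. Appendix A contains complete proofs.

## 2 Hessian-based Generalization Formulas for Fine-tuned Models

We first treat general procedures, then specialize to deep networks with noisy labels, and finally remove the smoothness requirement.

### 2.1 Problem setup

The training set $S=(z_1,\dots,z_n)$ is drawn independently from a distribution $\mathcal D$. The vector $\xi$ has independent coordinates with density $e^{-t}$ on $[0,\infty)$ and is independent of $S$. A *procedure* is a measurable map $(\xi,S)\mapsto W$. We condition on any further independent randomness, such as the minibatch order. For a measurable loss $\ell(W;z)$, put

$$\hat{\mathcal L}(W)=\frac1n\sum_{i=1}^n\ell(W;z_i),\qquad \mathcal L(W)=\mathbb E_{z\sim\mathcal D}\,\ell(W;z),\qquad \Delta=\mathcal L(W)-\hat{\mathcal L}(W).$$

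The empirical loss is unweighted, and $\Delta$ is the gap of the model that was actually trained.

**Assumption 1.**

- (a) If $\xi_i=0$, then $W$ does not depend on $z_i$.
- (b) The values $\ell(W(\xi,S);z)$ lie in a fixed interval of length $C$.
- (c) For some finite $A$ and all $S,z,R$, the map $\xi\mapsto\ell(W(\xi,S);z)$ is $A(1+R)^A$-Lipschitz on $[0,R]^n$.

The constant $A$ may depend on $n$, the architecture and the training time. It appears in none of our bounds.

In applications, example $i$ receives weight $\psi(\xi_i)$. We take either $\psi(t)=t$ or $\psi(t)=\psi_h(t)=\min(t/h,1)$ with $0<h\le1$.

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and spectral norms. For a random variable, $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. Derivatives $\partial_j=\partial/\partial\xi_j$ exist almost everywhere. Define

$$u_i=\ell(W;z_i)-\mathcal L(W),\qquad J_{ij}=\partial_j\ell(W;z_i),\qquad b_j=\partial_j\mathcal L(W),$$

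$$M=(\partial_ju_i)_{i,j}=J-\mathbf 1b^\top,\qquad \Gamma=\operatorname{diag}(u)-M.$$

Then $\mathcal H=-\operatorname{tr}(J)/n$, which uses only the training data. The *sensitivity* of the run is

$$K=\|J\|_{\rm op}+\sqrt n\,\|b\|.$$

Finally, $\beta=\frac1n\sum_jb_j$ is the mean effect of one example on the test loss. Note that $\|M\|_{\rm op}\le K$ and $|\beta|\le K/n$.

### 2.2 Generalization formulas from a determinant identity

Let $W^{\setminus i}$ be the model obtained by setting $\xi_i=0$. It is used only in the analysis. Put $\sigma^2=\frac1n\sum_i\mathbb E\operatorname{Var}_z\ell(W^{\setminus i};z)$, so that $\sigma^2\le C^2/4$.

**Theorem 1.** *Under Assumption 1, $\mathbb E\det(I+\lambda\Gamma)=1$ for all $\lambda\in\mathbb R$. Moreover,*

$$\mathbb E[\Delta-\mathcal H-\beta]=0,\qquad \mathbb E\big[\hat{\mathcal L}(W)+\mathcal H\big]=\frac1n\sum_{i=1}^n\mathbb E\,\mathcal L(W^{\setminus i}),\tag{4}$$

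$$\mathbb E\big[(\Delta-\mathcal H-\beta)^2\big]=\frac{\sigma^2}{n}+\frac{\mathbb E\operatorname{tr}(M^2)}{n^2}.\tag{5}$$

The first term of (5) is the variance one would have with a fresh test set of size $n$. The second is $O(1/n)$ whenever $\mathbb EK^2=O(1)$. This does not force the gap to be small. If $J$ is close to $-I$, then every example strongly affects its own loss, $\mathcal H$ is close to one, and $\|J\|_{\rm op}$ is still bounded.

The higher coefficients of the identity give tail bounds.

**Theorem 2.** *Under Assumption 1, for every even $q\ge2$,*

$$\|\Delta-\mathcal H-\beta\|_{L^q}\le\frac{12}{n}\Big\|\sqrt q\,\|\Gamma\|_F+q\,\|\Gamma\|_{\rm op}\Big\|_{L^q}.\tag{6}$$

*If $q\le n$, then*

$$\|\Delta-\mathcal H\|_{L^q}\le25\sqrt{\frac qn}\,\big(C+\|K\|_{L^q}\big).\tag{7}$$

*If the procedure depends on $\xi$ only through the weights $\psi_h(\xi_i)$, and $q\le nh$, then*

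$$\|\Delta-\mathcal H\|_{L^q}\le24\,C\sqrt{\frac qn}+34\sqrt{\frac{qh}{n}}\,\|K\|_{L^{2q}}.\tag{8}$$

By Markov's inequality, each bound multiplied by $e$ holds with probability at least $1-e^{-q}$. Unlike uniform stability, these bounds involve only derivatives at the sampled weights and data. They take no supremum over datasets or over a neighborhood of the model.

To compare with (1), take $\psi(t)=t$. Suppose $W$ is a stationary point of $\frac1n\sum_i\xi_i\ell(W;z_i)$ plus a smooth regularizer, with invertible Hessian $H$. Write $g_i=\nabla\ell(W;z_i)$. Implicit differentiation gives $\partial_iW=-H^{-1}g_i/n$, so

$$\mathcal H=\frac1{n^2}\sum_{i=1}^ng_i^\top H^{-1}g_i=\sum_{i=1}^n(\partial_iW)^\top H\,(\partial_iW).$$

Thus $\mathcal H$ is a Hessian distance. It uses the full Hessian and has no square root. The displacement from the pretrained model is replaced by the displacements that individual examples cause.

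### 2.3 Noisy labels and distance-based regularization

Consider an $L$-layer network with $a_0=x$, $a_l=\phi_l(W_la_{l-1})$ and $f_W(x)=a_L$, where the activations act coordinatewise. Let $W^{(0)}$ be the pretrained weights, and let

$$\mathcal W=\{W:\|W_l-W_l^{(0)}\|_F\le\alpha_l\text{ for all }l\}.$$

A clean label $y$ is observed as $\tilde y$ with probability $F_{y,\tilde y}$, independently of $x$ given $y$. The matrix $F$ is known and invertible. Following Natarajan et al. (2013) and Patrini et al. (2017), we correct a base loss $\ell_0$ by setting

$$\ell\big(W;(x,\tilde y)\big)=\sum_{y}(F^{-1})_{\tilde y,y}\,\ell_0(f_W(x),y).$$

Since $FF^{-1}=I$, the expected loss $\mathcal L(W)$ is the test loss on *clean* labels. Let $\rho\ge1$ be the largest absolute row sum of $F^{-1}$.

Let $\Pi$ be the projection onto $\mathcal W$. By its Jacobian we mean the block-diagonal matrix that is the identity on layers satisfying their constraint, and the ordinary Jacobian on the other layers. The following is the full-batch form of the algorithm of Ju et al., with random weights and one extra vector $\tau_t$.

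> **Algorithm 1: Fine-tuning with a gap estimate**
>
> 1. Draw $\xi$ and independent uniform signs $\zeta_1,\dots,\zeta_n$. Set $\tau_0=0$.
> 2. For $t=0,\dots,T-1$, write $g_{i,t}=\nabla\ell(W^{(t)};z_i)$ and $H_t=\frac1n\sum_i\psi(\xi_i)\nabla^2\ell(W^{(t)};z_i)$.
>    - Set $W^{(t+1)}=\Pi\big(W^{(t)}-\frac\eta n\sum_i\psi(\xi_i)g_{i,t}\big)$. Let $P_t$ be the Jacobian of this projection.
>    - Set $\tau_{t+1}=P_t\big[(I-\eta H_t)\tau_t-\frac\eta n\sum_i\zeta_i\psi'(\xi_i)g_{i,t}\big]$.
> 3. Return $W=W^{(T)}$ and $\tilde{\mathcal H}=-\frac1n\sum_i\zeta_i\langle g_{i,T},\tau_T\rangle$.

For this algorithm,

$$\mathcal H=\frac{\eta}{n^2}\sum_{i=1}^n\psi'(\xi_i)\sum_{t=0}^{T-1}g_{i,T}^\top\,\Phi_t\,g_{i,t},\qquad \Phi_t=P_{T-1}(I-\eta H_{T-1})\cdots P_{t+1}(I-\eta H_{t+1})\,P_t.\tag{9}$$

The output $\tilde{\mathcal H}=-\zeta^\top J\zeta/n$ is Hutchinson's (1989) estimate of this trace.

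Let $a_l^{(0)}$ denote the pretrained features, and define

$$\nu=1+\max_{0\le l<L}\max\Big\{\Big\|\frac1n\sum_ia_l^{(0)}(x_i)a_l^{(0)}(x_i)^\top\Big\|_{\rm op},\ \big\|\mathbb E_x\,a_l^{(0)}(x)a_l^{(0)}(x)^\top\big\|_{\rm op}\Big\}.$$

**Theorem 3.** *Suppose the inputs lie in a bounded set and $0\le\ell_0\le C_0$. Suppose the activations and $\ell_0(\cdot,y)$ are twice continuously differentiable, with first and second derivatives of operator norm at most $\kappa$. Suppose $\|W_l^{(0)}\|_{\rm op}+\alpha_l\le R_0$ for all $l$.*

*There is a constant $c$, depending only on $L,\kappa,C_0,R_0$, with the following property. Run Algorithm 1 with $\psi=\psi_h$ and put $\Theta=(1+c\rho\eta\nu)^T$. For every even $q$ with $2\le q\le nh$,*

$$\|\Delta-\mathcal H\|_{L^q}+\|\Delta-\tilde{\mathcal H}\|_{L^q}\le c\rho\sqrt{\frac{q}{nh}}\;\|\Theta\|_{L^{2q}}.\tag{10}$$

*If $\Delta^\circ$ is the gap of the same algorithm with all weights equal to one, then also $\|\Delta-\Delta^\circ\|_{L^q}\le c\rho\sqrt h\,\|\Theta\|_{L^{2q}}$.*

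The bound depends on the largest eigenvalue of the feature second-moment matrices. Norm-based bounds depend on their trace, which can be larger by a factor of the dimension.

For example, suppose the pretrained features have dimension at most $n$ and satisfy $\mathbb E\exp(\langle v,a_l^{(0)}\rangle^2)\le2$ for unit vectors $v$. Then $\|\Theta\|_{L^{2q}}\le Le^{8c\rho\eta T}$ whenever $4qc\rho\eta T\le n$. For bounded $\rho$ and $\eta T$, and $h=1$, the quantity $\hat{\mathcal L}+\tilde{\mathcal H}$ therefore estimates the clean test loss to within $O(n^{-1/2})$. It uses one run and no clean label. A union bound extends this to the selection of a stopping time or radii from a finite list. With $h=n^{-1/2}$, the same method estimates the gap $\Delta^\circ$ of *unweighted* training to within $O(n^{-1/4})$.

For longer runs, $\Theta$ is a worst-case estimate, and Theorems 1 and 2 still apply with the realized Hessians. If $-\gamma_tI\preceq H_t\preceq(2/\eta)I$ with $\gamma_t\ge0$, then $\|\Phi_t\|_{\rm op}\le\exp(\eta\sum_s\gamma_s)$. At such step sizes, only negative curvature can make these products grow.

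### 2.4 ReLU networks and black-box procedures

Gradient descent on a ReLU network can be discontinuous in the example weights, so Assumption 1(c) can fail. Averaging restores it, and also bounds the error term unconditionally. That averaging stabilizes any procedure is known from bagging (Soloff et al., 2024).

Let $f(\omega,S;x)$ be the prediction of any measurable procedure with example weights $\omega$. Assume only that it ignores examples of weight zero and that $\|f\|\le1$, as holds for class probabilities. Let $U$ have independent coordinates with density $2\sin^2(\pi t)$ on $[0,1]$, and define

$$\bar f(x)=\mathbb E_U\,f\big((\xi-U)_+,S;x\big).$$

**Theorem 4.** *Let the loss be a $\kappa$-Lipschitz function of the prediction, with values in an interval of length $C$. For every procedure as above, every $\mathcal D$ and every $\delta\in(0,1)$, the model $\bar f$ satisfies*

$$|\Delta-\mathcal H|\le\frac{68\,(C+4\pi\kappa)\,(2+\log(1/\delta))}{\sqrt n}$$

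*with probability at least $1-\delta$. The derivatives of the prediction are $\partial_i\bar f(x)=2\pi\,\mathbb E_U\big[f((\xi-U)_+,S;x)\cot(\pi U_i)\big]$.*

Nothing here depends on the architecture, the optimizer or the training time. As with out-of-bag estimation (Breiman, 1996), evaluating the averages requires repeated runs.

### 2.5 Proof overview

The starting point is Stein's identity for the exponential distribution. If $g$ is bounded and locally Lipschitz, with a derivative of polynomial growth, integration by parts gives

$$\mathbb E\big[g(\xi_i)-g'(\xi_i)\big]=g(0).\tag{11}$$

At weight zero, a training example is a test example. This proves (4).

The difficulty is concentration, because each term of $\operatorname{tr}\Gamma$ depends on the whole sample. We consider the map $V_i=e^{-\xi_i}(1+\lambda u_i)$. Its Jacobian determinant is, up to sign, $\det(I+\lambda\Gamma)$ times the density of $\xi$. The integral of a Jacobian determinant depends only on boundary values. On each boundary face one example has weight zero and can be averaged out. All faces but one then vanish, and the remaining face gives the same integral in one fewer dimension.

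Consequently, every nonconstant coefficient of $\det(I+\lambda\Gamma)$ has mean zero. To obtain moments, we show that an even coefficient is large and positive whenever the trace is large.

**Lemma 5.** *Let $\Gamma$ be a real square matrix and $q\ge2$ an even integer. Let $e_q$ be the coefficient of $\lambda^q$ in $\det(I+\lambda\Gamma)$, and let $B=\sqrt q\|\Gamma\|_F+q\|\Gamma\|_{\rm op}$. Then*

$$q!\,e_q\ge(\operatorname{tr}\Gamma/2)^q-(6B)^q.$$

For deep networks, the distance constraints carry the bound on the pretrained features over to all of $\mathcal W$.

**Lemma 6.** *In the setting of Theorem 3, let $G(W)$ have rows $\nabla\ell(W;z_i)^\top$. There is $c_1=c_1(L,\kappa,R_0)>0$ such that, for all $W\in\mathcal W$ and $\omega\in[0,1]^n$,*

$$\|G(W)\|_{\rm op}\le c_1\rho\sqrt{n\nu},\qquad\|\nabla\mathcal L(W)\|\le c_1\rho\sqrt\nu,\qquad\Big\|\frac1n\sum_i\omega_i\nabla^2\ell(W;z_i)\Big\|_{\rm op}\le c_1\rho\nu.$$

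## 3 Comparisons and Lower Bounds

### 3.1 Comparison of Hessian-based measures

Let $d=n^6$ and $x=\sqrt n\,\mathbf e_a$, where $\mathbf e_a$ is a uniformly random coordinate vector of $\mathbb R^d$. Take $f_w(x)=\langle w,x\rangle$ and the loss $1-\sin f$. Perform one gradient step of size one from $w=0$, with example weights $\omega_i$.

With probability $1-o(1)$ the training inputs are distinct, and then $f_w(x_i)=\omega_i$. A fresh input has $f_w(x)=0$ except with probability $n/d$. Hence the gap is $\frac1n\sum_i\sin\omega_i+o(1)$. The jackknife, with derivatives taken in $\omega$, is $\frac1n\sum_i\cos\omega_i$. The measure (1) is at most $\max_i\omega_i/\sqrt n$.

| Weights | Gap | Measure (1) | Jackknife |
|---|---|---|---|
| $\omega_i=1$ | $\sin1\approx0.84$ | $0$ | $\cos1\approx0.54$ |
| $\omega_i=\xi_i$ | $1/2$ | $0$ | $1/2$ |

*Table 2: Limits in probability as $n\to\infty$.*

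The variance also agrees with (5), since $\mathbb E(\sin\xi_1-\cos\xi_1)^2=3/5=\mathbb E\cos^2\xi_1$.

### 3.2 Reweighting is necessary

Could a better formula, perhaps with higher derivatives, work for unit weights? Call a measure *local* if it is a possibly randomized function of $\xi$, the iterates, and the values and derivatives of all orders of the training losses at the iterates. This includes $\mathcal H$, distance from initialization, and every statistic of the training Hessians. Write $\psi_0\equiv1$ for unweighted training.

**Theorem 7.** *For all sufficiently large $n$ and every $h\in[0,1]$, there are a smooth loss with values in $[0,3]$ and two data distributions with the following properties. Train by one gradient step with weights $\psi_h(\xi_i)$.*

1. *If $h>0$, then under both distributions Assumption 1 holds and $h\|K\|_{L^4}$ is at most an absolute constant.*
2. *For every local measure $\hat\Delta$, under one of the two distributions,*

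$$\Pr\Big(|\hat\Delta-\Delta|\ge\frac1{16\sqrt{1+nh}}\Big)\ge\frac14.$$

For $nh\ge2$, inequality (8) gives error $O(1/\sqrt{nh})$ on every problem with bounded loss and property 1. Thus $\mathcal H$ attains the optimal rate among local measures on this class. For $h=0$, no local measure is consistent over all smooth losses.

## 4 Conclusion

With exponential example weights, the generalization gap and the Hessian measure (2) satisfy an exact finite-sample identity. It gives two-sided guarantees for nonconvex fine-tuning without a model for the data, including when the gap is large and the labels are noisy.

The results have limits. Holding out $nh$ examples also estimates the test loss at rate $1/\sqrt{nh}$. Our contribution is that the gradients and Hessians of the training run already determine it, with an exactly known error variance. The error bounds in Theorem 2 involve moments of $K$, which one run does not certify. We also assume that $F$ is known.

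Two questions remain. Can the moments of $K$ be controlled for long runs with large step sizes? Is there a finite-difference version of (3) that applies to a single ReLU network without averaging?

## A Proofs

By Assumption 1, the entries of $\Gamma$ are bounded by a polynomial in $\xi$, so they have moments of all orders. The definitions give

$$\operatorname{tr}\Gamma=-n(\Delta-\mathcal H-\beta).\tag{12}$$

### A.1 Proof of Theorem 1

Put $u(\xi,S;z)=\ell(W;z)-\mathcal L(W)$, so that $u_i=u(\xi,S;z_i)$. We use only three properties:

- (i) $\mathbb E_z\,u(\xi,S;z)=0$ for all $\xi,S$.
- (ii) When $\xi_j=0$, the function $u(\xi,S;\cdot)$ does not depend on $z_j$.
- (iii) $u$ is bounded and locally Lipschitz in $\xi$, with gradient bounded by a polynomial in $\xi$, uniformly in $S,z$.

**Reduction to smooth functions.** Let $U$ have a $C^\infty$ density supported in $[0,1]^n$. For $0<\epsilon\le1$, set

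$$u^\epsilon(\xi,S;z)=\mathbb E_U\,u\big((\xi-\epsilon U)_+,S;z\big).$$

This is a convolution, so it is $C^\infty$ in $\xi\in\mathbb R^n$. It satisfies (i), and it satisfies (iii) uniformly in $\epsilon$. It satisfies (ii) because $(0-\epsilon U_j)_+=0$.

For each $S$, the Lebesgue differentiation theorem gives $u_i^\epsilon\to u_i$ and $\nabla u_i^\epsilon\to\nabla u_i$ at almost every $\xi$ in the orthant. By dominated convergence, it suffices to prove (3) for smooth $u$.

**Reduction to the boundary.** Let $V_i=e^{-\xi_i}(1+\lambda u_i)$. Then

$$-\partial_jV_i=e^{-\xi_i}(I+\lambda\Gamma)_{ij}.$$

For $1\le m\le n$, set $\xi_{m+1}=\dots=\xi_n=0$ and define

$$I_m=\mathbb E_S\int_{[0,\infty)^m}\det\big(-\partial_jV_i\big)_{i,j\le m}\,d\xi_1\cdots d\xi_m.$$

Put $I_0=1$. Since $I_n=\mathbb E\det(I+\lambda\Gamma)$, it remains to show that $I_m=I_{m-1}$.

Let $Q_j$ be the cofactor of entry $(m,j)$ in this $m\times m$ matrix, with $Q_1=1$ if $m=1$. The rows of the cofactor matrix of a smooth map's Jacobian are divergence-free (Evans, 2010, §8.1.4). That is, $\sum_j\partial_jQ_j=0$. Expanding along the last row therefore gives

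$$\det\big(-\partial_jV_i\big)_{i,j\le m}=-\sum_{j=1}^m\partial_j(V_mQ_j).$$

Integrate over $[0,R]^m$ and let $R\to\infty$. By (iii), $|V_mQ_j|$ is at most a polynomial times $e^{-\xi_1-\dots-\xi_m}$. The faces $\xi_j=R$ thus contribute nothing in the limit, and

$$I_m=\sum_{j=1}^m\int_{\{\xi_j=0\}}\mathbb E_S[V_mQ_j].\tag{13}$$

**Averaging on each face.** The cofactor $Q_j$ contains no derivative in $\xi_j$, so it involves only derivatives along the face $\xi_j=0$. By (ii), on that face neither $u(\xi,S;\cdot)$ nor these derivatives depend on $z_j$.

Suppose $j<m$. In the product $V_mQ_j$, only row $j$ of the minor depends on $z_j$. Its entries are $-\lambda\,\partial_ku(\xi,S;z_j)$ for $k\ne j$. Each has mean zero over $z_j$, by differentiating (i) under the integral sign. A determinant is linear in each row, so this face contributes zero.

Suppose $j=m$. Then $Q_m$ is the determinant that defines $I_{m-1}$, and it does not depend on $z_m$. The factor $V_m=1+\lambda u_m$ has mean one over $z_m$. This face contributes $I_{m-1}$.

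Hence (13) gives $I_m=I_{m-1}$, which proves (3).

**Mean and variance.** The coefficient of $\lambda$ in (3) gives $\mathbb E\operatorname{tr}\Gamma=0$. By (12), this is the first part of (4). The second part follows by applying (11) to $\ell(W;z_i)$ as a function of $\xi_i$.

The coefficient of $\lambda^2$ gives $\mathbb E(\operatorname{tr}\Gamma)^2=\mathbb E\operatorname{tr}(\Gamma^2)$. We have

$$\operatorname{tr}(\Gamma^2)=\sum_i\big(u_i^2-\partial_i(u_i^2)\big)+\operatorname{tr}(M^2).$$

By (11), the $i$-th summand has the same mean as $u_i^2$ at $\xi_i=0$. That mean is $\mathbb E\operatorname{Var}_z\ell(W^{\setminus i};z)$. Dividing by $n^2$ proves (5). ∎

### A.2 Proof of Theorem 2

Theorem 1 gives $\mathbb Ee_q=0$. Taking expectations in Lemma 5 yields $\mathbb E(\operatorname{tr}\Gamma)^q\le12^q\,\mathbb EB^q$. With (12), this is (6).

Since $|u_i|\le C$, we have $\|\Gamma\|_{\rm op}\le C+K$ and $\|\Gamma\|_F\le\sqrt n(C+K)$. For $q\le n$, the right side of (6) is at most $24\sqrt{q/n}\,(C+\|K\|_{L^q})$. Adding $|\beta|\le K/n$ proves (7).

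For (8), let $N=\#\{j:\xi_j\le h\}$. At most $N$ columns of $M$ are nonzero, so

$$\|\Gamma\|_F\le C\sqrt n+K\sqrt N.$$

The variable $N$ is binomial with mean at most $nh$, so $\mathbb Ee^{N}\le e^{2nh}$. The inequality $t_+^q\le q!\,e^t$, applied to $t=N-2nh$, gives $\|N\|_{L^q}\le2nh+q\le3nh$. By Cauchy–Schwarz, for any random variable $X$,

$$\|X\sqrt N\|_{L^q}\le\sqrt{3nh}\,\|X\|_{L^{2q}}.\tag{14}$$

Substitute these bounds into (6) and add $|\beta|\le K/n$. The terms containing $C$ total at most $24C\sqrt{q/n}$. Since $q/n\le\sqrt{qh/n}$, the other terms total at most $(12\sqrt3+13)\sqrt{qh/n}\,\|K\|_{L^{2q}}$. Finally, $12\sqrt3+13<34$. ∎

### A.3 Proof of Theorem 3

Assumption 1(a) holds because $\psi_h(0)=0$, and (b) holds with $C=2\rho C_0$. The inputs are bounded and $\mathcal W$ is compact and convex. So each update is Lipschitz in $(W^{(t)},\xi)$, uniformly in $S$, which gives (c).

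Let $D_t=\partial W^{(t)}/\partial\xi$. For almost every $\xi$,

$$D_0=0,\qquad D_{t+1}=P_t\Big[(I-\eta H_t)D_t-\frac\eta n\,G(W^{(t)})^\top\operatorname{diag}(\psi'(\xi_i))\Big].\tag{15}$$

For a layer outside its constraint ball before projection, this is the chain rule. On the set of $\xi$ where it lies in the closed ball, the projected and unprojected layers agree. Lipschitz maps that agree on a set have equal derivatives almost everywhere on it, so (15) holds there too.

We have $J=G(W)D_T$, $b=D_T^\top\nabla\mathcal L(W)$ and $\tau_t=D_t\zeta$. Unrolling (15) gives (9), and $\tilde{\mathcal H}=-\zeta^\top J\zeta/n$.

Since $\|P_t\|_{\rm op}\le1$, Lemma 6 gives

$$\|D_{t+1}\|_{\rm op}\le(1+c_1\rho\eta\nu)\|D_t\|_{\rm op}+\frac{c_1\rho\eta}{h}\sqrt{\frac\nu n}.$$

Take $c\ge c_1$ and sum the geometric series. With Lemma 6 again,

$$\|D_T\|_{\rm op}\le\frac{\Theta}{h\sqrt{n\nu}},\qquad K\le\frac{2c_1\rho\,\Theta}{h}.\tag{16}$$

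Inequality (8) now proves the bound on $\Delta-\mathcal H$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1), in moment form, states that for a fixed matrix $J$ and independent uniform signs,

$$\|\zeta^\top J\zeta-\operatorname{tr}J\|_{L^q}\le c_2\big(\sqrt q\|J\|_F+q\|J\|_{\rm op}\big),$$

where $c_2$ is an absolute constant. Apply it conditionally on $(\xi,S)$, and use $\|J\|_F\le K\sqrt N$ together with (14) and (16). This gives a bound of the same form for $\tilde{\mathcal H}-\mathcal H$, and proves (10).

The quantity $\nu$ does not depend on $\xi$, so (16) bounds the Lipschitz constant of $\xi\mapsto W$. Replacing each $\xi_i$ by $\max(\xi_i,h)$ makes all weights equal to one and moves $\xi$ by at most $h\sqrt N$. By Lemma 6, both $\mathcal L$ and $\hat{\mathcal L}$ are $c_1\rho\sqrt\nu$-Lipschitz on $\mathcal W$. Hence $|\Delta-\Delta^\circ|\le2c_1\rho\,\Theta\sqrt{N/n}$, and (14) completes the proof. ∎

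**Remark.** We verify the sub-Gaussian estimate stated after Theorem 3. The population second moments are at most one. Let $\nu_l$ be the empirical spectral norm at layer $l$. A $1/4$-net of the unit sphere has at most $9^n$ points, and $\nu_l$ is at most twice the largest quadratic form on the net. So $\mathbb Ee^{n\nu_l/2}\le18^n$. Jensen's inequality then gives $\mathbb Ee^{\theta\nu}\le Le^{8\theta}$ for $0\le\theta\le n/2$. Take $\theta=2qc\rho\eta T$.

### A.4 Proof of Theorem 4

Let $p(t)=2\sin^2(\pi t)$ on $[0,1]$ and $p(t)=0$ elsewhere. This function is continuously differentiable, and

$$\bar f(x)=\int_{\mathbb R^n}f(t_+,S;x)\prod_jp(\xi_j-t_j)\,dt.$$

Differentiating gives the stated formula, because $p'/p=2\pi\cot(\pi t)$. The variables $2\pi\cot(\pi U_j)$ are independent, with mean zero and variance $4\pi^2$. For a unit vector $v$ we therefore have

$$\Big\|\sum_jv_j\partial_j\bar f(x)\Big\|\le\mathbb E\Big|\sum_jv_j\,2\pi\cot(\pi U_j)\Big|\le2\pi.$$

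Thus each loss, and also $\mathcal L$, is $2\pi\kappa$-Lipschitz in $\xi$. If $\xi_j=0$, example $j$ has weight zero for every $U$. So Assumption 1 holds.

Every row of $M$ has norm at most $4\pi\kappa$. Hence $\|\Gamma\|_{\rm op}\le\|\Gamma\|_F\le\sqrt n(C+4\pi\kappa)$, and $|\beta|\le2\pi\kappa/\sqrt n$. By (6),

$$\|\Delta-\mathcal H\|_{L^q}\le25\,q\,(C+4\pi\kappa)/\sqrt n.$$

Apply Markov's inequality with $q=2\lceil\frac12\log(1/\delta)\rceil$, and note that $25e<68$. ∎

### A.5 Proof of Theorem 7

Fix smooth functions $\chi,\vartheta:\mathbb R\to[0,1]$. Let $\chi(0)=1$, with $\chi=0$ outside $[-\frac12,\frac12]$. Let $\vartheta=0$ on $(-\infty,\frac18]$ and $\vartheta=1$ on $[\frac14,\infty)$.

Set $d=n^6$. An example is $z=(a,m)$, where $a$ is uniform on $\{1,\dots,d\}$ and $m$ is an independent Bernoulli($p$) mark. For $w\in\mathbb R^d$, define

$$\ell(w;z)=1-\sin(\sqrt n\,w_a)+m\,\chi(\sqrt n\,w_a)\,\vartheta(\|w\|^2).$$

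The two distributions have $p=\frac12\pm\epsilon$, where $\epsilon=1/(8\sqrt{1+nh})$. One step of size one from $w=0$ gives

$$W=\frac1{\sqrt n}\sum_i\psi_h(\xi_i)\,\mathbf e_{a_i}.$$

**Property 1.** The loss is bounded and Lipschitz, and $W$ is Lipschitz in $\xi$, so Assumption 1 holds. Let $\mu$ be the largest multiplicity among the $a_i$. Then $\|\partial W/\partial\xi\|_{\rm op}\le\sqrt{\mu/n}/h$.

Each loss gradient is an $O(\sqrt n)$ multiple of $\mathbf e_a$ plus a vector of norm $O(1)$. So $\|G(W)\|_{\rm op}=O(\sqrt{n\mu})$ and $\|\nabla\mathcal L\|=O(1+\sqrt{n/d})=O(1)$. It follows that $hK=O(\mu)$. Since $\mu\le n$ and $\Pr(\mu>1)\le n^{-4}$, we have $\mathbb E\mu^4\le2$.

**Property 2.** Near $w=0$, no loss depends on its mark. If $\psi_h(\xi_i)=1$, then $\sqrt n\,W_{a_i}\ge1$, so the $i$-th loss does not depend on $m_i$ near $W$ either. Therefore $\hat p=\hat\Delta+\hat{\mathcal L}(W)-1$ is a randomized function of $\xi$, the $a_i$, and the marks with $\xi_i<h$.

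The expected number of such marks is at most $nh$. The relative entropy between the two laws of these observations is thus at most

$$nh\cdot2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le\frac{32}{3}\,nh\,\epsilon^2\le\frac16.$$

By Pinsker's inequality, their total variation distance is below $0.3$. The two events $|\hat p-(\frac12\pm\epsilon)|<\epsilon$ are disjoint. So under one of the distributions, $|\hat p-p|\ge\epsilon$ with probability at least $0.35$.

Each weight equals one with probability at least $1/e$. Hence $\|W\|^2\ge\frac14$ with probability $1-o(1)$, uniformly in $h$. On that event $|\mathcal L(W)-1-p|\le3n/d$, because $W$ has at most $n$ nonzero coordinates. Thus $|\hat\Delta-\Delta|\ge|\hat p-p|-3n/d$. For large $n$, this is at least $\epsilon/2$ with probability at least $1/4$. ∎

### A.6 Proof of Lemma 5

We may assume $B>0$. Replacing $\Gamma$ by $-\Gamma$ changes neither side, so we may also assume $s=\operatorname{tr}\Gamma\ge0$. Let $e_m$ be the coefficient of $\lambda^m$ in $\det(I+\lambda\Gamma)$, and put $E_m=m!\,e_m$. Newton's identities read

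$$E_m=sE_{m-1}+\sum_{k=2}^m(-1)^{k-1}\frac{(m-1)!}{(m-k)!}\operatorname{tr}(\Gamma^k)\,E_{m-k},\qquad E_0=1.$$

For $k\ge2$ we have $|\operatorname{tr}(\Gamma^k)|\le\|\Gamma\|_F^2\|\Gamma\|_{\rm op}^{k-2}$, and so $q^{k-1}|\operatorname{tr}(\Gamma^k)|\le B^k$. Therefore, for $1\le m\le q$,

$$|E_m-sE_{m-1}|\le\sum_{k=2}^mB^k|E_{m-k}|.\tag{17}$$

Suppose $s\ge4B$. We claim that $E_m\ge(s/2)E_{m-1}>0$ for $1\le m\le q$. If this holds for smaller indices, then $0<E_{m-k}\le(2/s)^{k-1}E_{m-1}$. The right side of (17) is then at most

$$BE_{m-1}\sum_{k\ge2}(2B/s)^{k-1}\le BE_{m-1}\le\frac s4E_{m-1}.$$

This proves the claim, and hence $E_q\ge(s/2)^q$.

Suppose $s<4B$. Induction in (17) gives $|E_m|\le(5B)^m$, since $\frac45+\sum_{k\ge2}5^{-k}<1$. As $(s/2)^q\le(2B)^q$ and $2^q+5^q\le6^q$, we conclude that $E_q\ge(s/2)^q-(6B)^q$. ∎

### A.7 Proof of Lemma 6

Here $c'$ denotes constants that depend only on $L,\kappa,R_0$. Let $\|\cdot\|_*$ be the $L^2$ norm under either the empirical or the population distribution of $x$. By the definition of $\nu$, every matrix $U$ satisfies $\|Ua_l^{(0)}\|_*\le\sqrt\nu\|U\|_F$ for $l<L$. For $W\in\mathcal W$,

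$$\|a_l-a_l^{(0)}\|_*\le\kappa\big(R_0\|a_{l-1}-a_{l-1}^{(0)}\|_*+\alpha_l\sqrt\nu\big).$$

Since $a_0=a_0^{(0)}$, induction gives $\|a_l-a_l^{(0)}\|_*\le c'\sqrt\nu$. Consequently $\|Ua_l\|_*\le c'\sqrt\nu\|U\|_F$ for $l<L$.

Fix a direction $(U_1,\dots,U_L)$ with $\sum_l\|U_l\|_F^2=1$, and set $r(x)=\sum_l\|U_la_{l-1}(x)\|$. Then $\|r\|_*\le c'\sqrt\nu$. Write $o_l=W_la_{l-1}$, and use dots for derivatives in this direction. With $\odot$ denoting the coordinatewise product,

$$\dot o_l=U_la_{l-1}+W_l\dot a_{l-1},\qquad \dot a_l=\phi_l'(o_l)\odot\dot o_l,$$

$$\ddot o_l=2U_l\dot a_{l-1}+W_l\ddot a_{l-1},\qquad \ddot a_l=\phi_l''(o_l)\odot\dot o_l\odot\dot o_l+\phi_l'(o_l)\odot\ddot o_l.$$

Using $\|v\odot v\|\le\|v\|^2$, induction over the layers gives $\|\dot a_l\|\le c'r$ and $\|\ddot a_l\|\le c'(r+r^2)$. For every observed label, the corrected loss therefore satisfies

$$|\dot\ell|\le c'\rho\,r,\qquad|\ddot\ell|\le c'\rho\,(r+r^2).$$

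Squaring the first bound and summing over the sample bounds $\|G(W)\|_{\rm op}$. Averaging it over the population bounds $\|\nabla\mathcal L(W)\|$. Averaging the second bound with weights $\omega_i\le1$, and using $\nu\ge1$, bounds the absolute value of the weighted Hessian's quadratic form by $c'\rho\nu$. The direction was arbitrary and the Hessian is symmetric, so the lemma follows. ∎
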